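\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}

\begin{document}
\title{On the Size of the Gap between Quantum and Classical Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari found three classical random variables whose entropies given a quantum register cannot be reproduced by any classical auxiliary variable. We determine how large this effect can be, in the worst case over joint distributions on alphabets of size at most $n$ and registers of any finite dimension. For every fixed expression $\sum_i\alpha_iH(X_i|\bF)$, the quantum supremum exceeds the classical maximum by zero, by a bounded amount that is positive for large $n$, or by $\Theta(\log n)$. These cases occur, respectively, when none, exactly one, or at least two of the negative coefficients are smaller in modulus than the sum of the positive ones. For two random variables we find the exact constant: over all finite alphabets, the supremum of the gap in $H(X|\bF)-\theta H(Y|\bF)$ is $-(1-\theta)\log(1-\theta)$ for $0<\theta<1$. Consequently the quantum and classical regions of two variables can differ, which answers a question of Beigi and Gohari, and the supremum of their $\ell_1$ Hausdorff distance is exactly $1/e$ nats. With three variables the distance is unbounded.
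\end{abstract}

\section{Introduction}
Many expressions in information theory are optimizations over an auxiliary system. If that system is a random variable, Carath\'eodory's theorem bounds its size and the expression can be evaluated. If it is a quantum register, this argument is unavailable. It is then natural to ask how much is lost by using a classical auxiliary anyway.

Given a distribution $p(x_1,\dots,x_m)$, let $\mathcal R^q(p)$ be the set of vectors
\[
\big(H(X_1|\bF),\dots,H(X_m|\bF)\big)
\]
obtained by attaching an arbitrary quantum register $\bF$. Let $\mathcal R^c(p)$ be the subset obtained from classical registers. The main theorem of Beigi and Gohari \cite[Theorem 3]{BG} shows that $\mathcal R^q(p)\ne\mathcal R^c(p)$ for one distribution with $m=3$. This leaves two problems. The first is posed in the introduction of \cite{BG}.

\begin{problem}
Can the two regions differ when there are only two random variables?
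\end{problem}
\begin{problem}
In which directions can $\mathcal R^q(p)$ extend beyond $\mathcal R^c(p)$, and how far?
\end{problem}

We find the order of growth of the worst-case gap for every $m$ and every direction (Theorem~\ref{thm:tri}). For $m=2$ we find its exact supremum in every direction (Theorem~\ref{thm:two}). In particular, the answer to Problem 1 is yes.

\subsection{Quantum and classical auxiliary systems}
The separation of \cite{BG} has recently been strengthened in several ways. Fanizza \cite{Fanizza} and Sun \cite{Sun} showed that quantum conditioning can violate the Zhang--Yeung inequality. Stav \cite{Stav} studied $I(\bF;Y)-I(\bF;Z)$ under the Markov condition $\bF-X-YZ$. He proved that on three input letters each quantum dimension is, for suitable channels, strictly better than all smaller ones. For problems with quantum sources, the need for unbounded auxiliary dimension was established in \cite{AS,Wolff}. These works construct separations for particular expressions. For the Markov-constrained expression, whose classical optimum is additive, a separation can also be amplified by taking products. Our results cover all linear expressions in the variables $H(X_i|\bF)$, with $\bF$ unconstrained, and include upper bounds that depend on neither the alphabets nor the dimension.

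On the classical side, the two-variable region is related to the strong functional representation lemma of Li and El Gamal \cite{LE}, which concerns the least $H(Y|C)$ with $C$ independent of $X$. This quantity is now characterized up to an additive constant by means of Poisson processes \cite{FHAL,Li}. Our Poisson constructions are inspired by this line of work. Bounding a quantum advantage by rounding a relaxation is also a known strategy for success probabilities in channel coding and simulation \cite{BF,OFB}. Our two-variable example uses overlapping orthonormal bases, as do the Kochen--Specker constructions of \cite{CLMW,BG}.

\subsection{The main tool}
Frenkel's integral formula \cite{Frenkel} allows one to replace a \emph{pair} of positive operators by a pair of functions without changing their relative entropy; see also \cite{HT} and \cite[Lemma 3]{Stav}. A whole ensemble cannot in general be replaced in this way. We therefore compare each block of the ensemble separately with the average state. The key fact, Lemma~\ref{lem:key}, bounds the total cost of these separate comparisons by a single relative entropy. We then build a classical auxiliary variable from independent pieces, one for each value of $Y$.

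\subsection{Organization of the paper}
Section~\ref{sec:not} fixes notation and states two lemmas. Section~\ref{sec:main} contains the theorems, which are proved in Sections~\ref{sec:two} and~\ref{sec:many}. The technical lemmas are proved in the appendices.

\section{Notations}\label{sec:not}
Logarithms are natural. Random variables $X,Y,C$ have finite alphabets, and registers have finite but arbitrary dimension. We write $t_\pm=\max(\pm t,0)$ and $\log_+t=(\log t)_+$. The positive part of a Hermitian matrix $B$ is $B_+$.

A register $\bF$ attached to $X,Y$ is described by blocks $A_{xy}\ge0$ with $\tr A_{xy}=p(x,y)$. An omitted index is summed over, and $\sigma=\sum_{x,y}A_{xy}$. With $D(B\|S)=\tr B(\log B-\log S)$ we have
\begin{equation}\label{eq:cond}
H(Y|\bF)=-\sum_yD(A_y\|\sigma).
\end{equation}
The same conventions apply to more variables.

The set $\mathcal R^c(p)$ is convex and compact. The classical maximum of $\sum_i\alpha_iH(X_i|C)$ is the upper concave envelope at $p$ of $r\mapsto\sum_i\alpha_iH_r(X_i)$. By Carath\'eodory's theorem and compactness it is upper semicontinuous in $p$. When proving upper bounds on the gap, we may therefore mix the joint state with a little of the maximally mixed state and assume that $p$ has full support and $\sigma>0$.

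For a state $\sigma>0$ and a matrix $B\ge0$ let
\[
L_B(s)=\max\{\tr BT:\ 0\le T\le\id,\ \tr\sigma T=s\},\qquad 0\le s\le1.
\]
This function is concave, nondecreasing and Lipschitz, with $L_B(0)=0$ and $L_B(1)=\tr B$. We call its derivative $b=L_B'$ the \emph{profile} of $B$. Integrals of profiles are over $(0,1)$. For $\tau>0$ put
\[
V_\tau(B)=(\tr B)\log\tau+\int_\tau^\infty\tr(B-\gamma\sigma)_+\frac{d\gamma}{\gamma}.
\]

\begin{lemma}\label{lem:profile}
Let $b$ be the profile of $B$. Then $\tr(B-\gamma\sigma)_+=\int(b-\gamma)_+$ for $\gamma\ge0$, and
\begin{equation}\label{eq:V}
V_\tau(B)=D(B\|\sigma)+\int b\log_+\frac\tau b-\int(b-\tau)_+.
\end{equation}
If $B=\sum_jB_j$ with $B_j\ge0$, and $f$ is the sum of the profiles of the $B_j$, then $D(B\|\sigma)\le\int f\log f$.
\end{lemma}

\begin{lemma}\label{lem:key}
If $A=\sum_jB_j$ is a finite sum with $B_j\ge0$, then for every $\tau>0$,
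\[
\sum_jV_\tau(B_j)\le D(A\|\sigma)-\tr A+\tau.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:profile}. We use them with the scalar inequality
\begin{equation}\label{eq:scalar}
a\log z\le a\log\tau+\int_\tau^\infty(a-\gamma s)_+\frac{d\gamma}\gamma+s(z-\tau)_+
\qquad(a,s\ge0,\ z,\tau>0).
\end{equation}
This is clear for $z\le\tau$. For $z>\tau$ it follows from $a\log(z/\tau)-s(z-\tau)=\int_\tau^z(a-\gamma s)\,d\gamma/\gamma$.

\section{The gap between quantum and classical conditioning}\label{sec:main}
For $\alpha\in\mathbb R^m$ define
\[
\Delta_\alpha(n)=\sup_p\Big[\sup_{\bF}\sum_i\alpha_iH(X_i|\bF)-\max_C\sum_i\alpha_iH(X_i|C)\Big],
\]
where $p$ ranges over joint distributions with $|\mathcal X_i|\le n$ for every $i$. Let $\alpha^+$ be the sum of the positive coefficients. Call $\alpha_j$ \emph{active} if $-\alpha^+<\alpha_j<0$. Finally, put
\[
\Gamma(\theta)=-(1-\theta)\log(1-\theta),\qquad0<\theta<1.
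\]

\begin{theorem}\label{thm:tri}
Fix $m$ and $\alpha\in\mathbb R^m$.
\begin{enumerate}
\item[\rm(a)] If no coefficient is active, then $\Delta_\alpha(n)=0$ for all $n$.
\item[\rm(b)] If exactly one coefficient is active, say $\alpha_j=-\theta\alpha^+$, then
\[
\alpha^+\Gamma(\theta)\le\sup_n\Delta_\alpha(n)<\infty.
\]
The lower bound is an equality if there is only one positive coefficient.
\item[\rm(c)] If at least two coefficients are active, then $\Delta_\alpha(n)=\Theta(\log n)$ as $n\to\infty$, with constants depending on $\alpha$.
\end{enumerate}
\end{theorem}

The exact constant in part (b) comes from the following result.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[\rm(a)] For all $X,Y,\bF$ and $0<\theta<1$,
\[
H(X|\bF)-\theta H(Y|\bF)\le\max_C\big[H(X|C)-\theta H(Y|C)\big]+\Gamma(\theta).
\]
\item[\rm(b)] For every $\eta>0$ there are $X,Y,\bF$ with $I(X;\bF)=0$ such that, for all $0<\theta<1$,
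\[
H(X|\bF)-\theta H(Y|\bF)\ge\max_C\big[H(X|C)-\theta H(Y|C)\big]+\Gamma(\theta)-2\eta.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\delta_m(n)$ be the supremum of the $\ell_1$ Hausdorff distance between $\mathcal R^q(p)$ and $\mathcal R^c(p)$, over $m$ variables with alphabets of size at most $n$. Then
\[
\delta_1(n)=0,\qquad\sup_n\delta_2(n)=\frac1e,\qquad
\delta_m(n)=\Theta(\log n)\ \text{ for each fixed }m\ge3.
\]
\end{corollary}
\begin{proof}
Since $\mathcal R^c(p)$ is convex and compact, duality gives $\delta_m(n)=\sup_{\|\alpha\|_\infty\le1}\Delta_\alpha(n)$. For $m=1$ no coefficient is active. For $m=2$ use $\max_\theta\Gamma(\theta)=1/e$. For $m\ge3$ use $\alpha=(1,-\frac12,-\frac12,0,\dots,0)$ and the trivial bound $\delta_m(n)\le m\log n$.
\end{proof}

\begin{corollary}
If $I(X;\bF)=0$, there is a classical $C$ with $I(X;C)=0$ and $I(Y;C)\ge I(Y;\bF)-1$. The constant $1$ is optimal.
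\end{corollary}
\begin{proof}
Since $\Gamma(\theta)\le\theta$, Theorem~\ref{thm:two}(a) gives $C_\theta$ with $\theta I(Y;C_\theta)-I(X;C_\theta)\ge\theta(I(Y;\bF)-1)$. Thus $I(Y;C_\theta)\ge I(Y;\bF)-1$ and $I(X;C_\theta)\le\theta(H(Y)+1)$. Let $\theta\to0$ and use compactness. Optimality follows from part (b) and $\Gamma(\theta)/\theta\to1$.
\end{proof}

\section{Two random variables}\label{sec:two}

\subsection{Proof of part (a) of Theorem~\ref{thm:two}}
Let $J_c$ be the classical maximum, and put $\kappa=e^{\Gamma(\theta)}=(1-\theta)^{\theta-1}$.

\medskip\noindent\textbf{The classical dual:}
A supporting hyperplane of the concave envelope at $p$ gives numbers $\ell(x,y)$ with $\E_p\ell=J_c$ and $H_r(X)-\theta H_r(Y)\le\E_r\ell$ for every distribution $r$. Put $w_{xy}=e^{-\ell(x,y)}$. We claim that
\begin{equation}\label{eq:max}
\sum_x\max_yw_{xy}g_y^\theta\le\Big(\sum_yg_y\Big)^\theta\qquad\text{for all }g\ge0.
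\end{equation}
Assume $\sum_yg_y=1$ and call the left side $Z$. Choose a maximizer $y(x)$ for each $x$, and let $r$ put mass $w_{xy(x)}g_{y(x)}^\theta/Z$ on $(x,y(x))$. Then
\[
H_r(X)=\log Z+\E_r\ell-\theta\,\E_r\log g_Y\ge\log Z+\E_r\ell+\theta H_r(Y).
\]
Hence $Z\le1$, as claimed.

\medskip\noindent\textbf{A Poisson process:}
Let $a_{xy}$ be the profile of $A_{xy}$, and put $f_y=\sum_xa_{xy}$. Then $\sum_y\int f_y=1$. Writing $|\cdot|$ for Lebesgue measure, define
\[
\nu_x(\lambda)=\sum_y\big|\{u:w_{xy}f_y(u)^\theta>\lambda\}\big|,\qquad
K_x=\int_0^\infty\min(1,\nu_x(\lambda))\,d\lambda.
\]
We show that
\begin{equation}\label{eq:K}
\sum_xK_x\le\kappa.
\end{equation}
Take a Poisson process of unit intensity on $\mathcal Y\times(0,1)\times(0,\infty)$. Let $g_y$ be the supremum of $f_y(u)e^{-v/(1-\theta)}$ over its points $(y,u,v)$ with first coordinate $y$. Bounding the supremum by the sum gives $\E\sum_yg_y\le1-\theta$.

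Put $c=\theta/(1-\theta)$. For fixed $x$, let $R\ge0$ be a random variable with $\Pr(R>\lambda)=\min(1,\nu_x(\lambda))$, so that $\E R=K_x$. Then
\begin{align*}
\Pr\big(\max_yw_{xy}g_y^\theta>\lambda\big)
&=1-\exp\Big(-\int_0^\infty\nu_x(\lambda e^{cv})\,dv\Big)\\
&\ge1-\exp\big(-c^{-1}\E\log_+(R/\lambda)\big)\\
&\ge\E\big[\big(1-(\lambda/R)^{1/c}\big)\mathbf 1_{R>\lambda}\big],
\end{align*}
where the last step uses the concavity of $1-e^{-t}$. Integration over $\lambda$ gives
\[
\E\max_yw_{xy}g_y^\theta\ge\frac{K_x}{1+c}=(1-\theta)K_x.
\]
Taking expectations in \eqref{eq:max} and using Jensen's inequality, we get $(1-\theta)\sum_xK_x\le(1-\theta)^\theta$. This is \eqref{eq:K}.

\medskip\noindent\textbf{Comparison with the quantum register:}
Apply \eqref{eq:scalar} with $s=1$, $a=a_{xy}(u)$ and $z=w_{xy}f_y(u)^\theta/\kappa$. Where $z=0$ we have $a=0$, and all terms vanish. Integrate over $u$ and sum over $y$. Lemmas~\ref{lem:profile} and~\ref{lem:key} give
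\[
\sum_y\int a_{xy}\log\frac{w_{xy}f_y^\theta}{\kappa}
\le D(A_x\|\sigma)-p(x)+\tau+\int_\tau^\infty\nu_x(\kappa\lambda)\,d\lambda.
\]
Since $\nu_x$ is nonincreasing, the infimum over $\tau>0$ of the sum of the last two terms is $K_x/\kappa$. Summing over $x$ and using \eqref{eq:cond} and \eqref{eq:K}, we obtain
\[
\theta\sum_y\int f_y\log f_y-J_c-\log\kappa\le-H(X|\bF).
\]
By Lemma~\ref{lem:profile}, $\sum_y\int f_y\log f_y\ge-H(Y|\bF)$. This completes the proof.\qed

\subsection{Proof of part (b) of Theorem~\ref{thm:two}}
We need the fact that a random orthonormal basis hits a fixed set hardly more often than independent vectors do. It is proved in Appendix~\ref{app:bases}.

\begin{lemma}\label{lem:hit}
Let $\eta>0$ and let $d$ be sufficiently large. For a Haar random orthonormal basis $v_1,\dots,v_d$ of $\mathbb R^d$ and every Borel subset $S$ of the unit sphere, of normalized measure $\mu$,
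\[
\Pr(v_i\in S\text{ for some }i)\le(1+\eta)(1-e^{-d\mu}).
\]
\end{lemma}

Fix such a $d$ and partition the sphere into finitely many cells of positive measure and small diameter. Let $X$ be the list of the cells containing $v_1,\dots,v_d$. Pick $U$ uniformly from $\{1,\dots,d\}$, let $Y$ be the cell of $v_U$, and prepare $\bF$ in the pure state $v_U$. Given the basis, $\bF$ is maximally mixed, so $I(X;\bF)=0$. For a fine enough partition its state given $Y$ is nearly pure, and $I(Y;\bF)\ge\log d-\eta$. It remains to prove that every classical $C$ satisfies
\begin{equation}\label{eq:cl}
\theta I(Y;C)-I(X;C)\le\theta\log d-\Gamma(\theta)+\eta.
\end{equation}

Let $h\ge0$ be a function on cells with $d\,\E h(Y)=1-\theta$. Put $\nu(\lambda)=d\Pr(h(Y)^\theta>\lambda)$ and $t=\lambda^{1/\theta-1}$. Then $\int_0^\infty t\,\nu(\lambda)\,d\lambda=\theta(1-\theta)$. Maximizing $1-e^{-\nu}-t\nu$ over $\nu\ge0$ gives
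\[
1-e^{-\nu}\le t\nu+(1-t+t\log t)\mathbf 1_{t<1}.
\]
The last term has integral $(1-\theta)^2$ in $\lambda$. Since $v_U$ is uniform on the sphere, Lemma~\ref{lem:hit} yields
\[
\E\max_{y\in X}h(y)^\theta\le(1+\eta)\int_0^\infty(1-e^{-\nu(\lambda)})\,d\lambda\le(1+\eta)(1-\theta).
\]

Now let $r$ be the law of $(X,Y)$ given a value of $C$, and put $g=r_Y/p_Y$. The cell $Y$ always belongs to the list $X$. By the variational formula for relative entropy,
\begin{align*}
\theta D(r_Y\|p_Y)-D(r_X\|p_X)
&\le\E_r\log\max_{y\in X}g(y)^\theta-D(r_X\|p_X)\\
&\le\log\E_p\max_{y\in X}g(y)^\theta\\
&\le\log\big((1+\eta)(1-\theta)^{1-\theta}d^\theta\big).
\end{align*}
The last step takes $h=(1-\theta)g/d$. Averaging over $C$ proves \eqref{eq:cl}.\qed

\section{Several random variables}\label{sec:many}

\subsection{Proof of part (a) of Theorem~\ref{thm:tri}}\label{sec:red}
Suppose $\alpha_j$ is negative and $\alpha_j\le-\alpha^+$. Adjoin a copy of $X_j$ to $\bF$. Each $H(X_i|\bF)$ decreases by at most $H(X_j|\bF)$, so the positive terms lose at most $\alpha^+H(X_j|\bF)$. The $j$th term gains at least this much, and the other negative terms do not decrease.

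We may therefore adjoin all such variables to $\bF$. Condition on their joint value, choose an optimal classical auxiliary for each conditional law, and include that value in $C$. This shows that deleting their coefficients cannot decrease $\Delta_\alpha(n)$. It cannot increase it either, since these variables may be taken constant. Zero coefficients can also be deleted.

Thus only the positive and the active coefficients matter. If none is active, a constant auxiliary is optimal.\qed

\subsection{Proof of part (b) of Theorem~\ref{thm:tri}}
By Section~\ref{sec:red}, rescaling and renaming, the expression is
\[
J(\bF)=\sum_{i=1}^m\alpha_iH(X_i|\bF)-\theta H(Y|\bF),\qquad\alpha_i>0,\quad\sum_i\alpha_i=1.
\]
Theorem~\ref{thm:two} gives the exact gap when $m=1$. Taking all the $X_i$ equal gives the lower bound in general. It remains to show $J(\bF)\le J_c+O(1)$, where $J_c=\max_CJ(C)$. Throughout this proof, implied constants depend only on $\alpha_1,\dots,\alpha_m$ and $\theta$.

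Write $x=(x_1,\dots,x_m)$. An \emph{index of type $i$} is a pair $k=(i,\xi)$ with $\xi\in\mathcal X_i$. Put $\alpha_k=\alpha_i$ and $\tau_k=\Pr(X_i=\xi)$, and write $x\in k$ if $x_i=\xi$. For a vector $a=(a_x)\ge0$ let $a_k=\sum_{x\in k}a_x$, $|a|=\sum_xa_x$, and
\[
\Phi(a)=\theta|a|\log|a|-\sum_k\alpha_ka_k\log(a_k+\tau_k).
\]
Since $\theta<1$, this function is bounded above. Let $\widehat\Phi$ be its upper concave envelope.

\medskip\noindent\textbf{A classical auxiliary made of independent pieces:}
We first show that
\begin{equation}\label{eq:plant}
J_c\ge\sum_y\widehat\Phi\big(p(\cdot,y)\big).
\end{equation}
Take independent, finitely valued random vectors $a^y\ge0$ with $\E a^y_x=p(x,y)$. Let $P_0$ be the law of $c=(a^y)_y$. Define $C$ by the joint distribution $P_0(c)a^y_x$ of $(x,y,c)$. With $T=\sum_y|a^y|$ and expectations under $P_0$,
\[
J(C)=(1-\theta)\E\,T\log T+\theta\sum_y\E|a^y|\log|a^y|
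-\sum_{k,y}\alpha_k\E\Big[a^y_k\log\sum_{y'}a^{y'}_k\Big].
\]
The first term is nonnegative because $\E T=1$. By independence and Jensen's inequality, the last expectation is at most $\E[a^y_k\log(a^y_k+\tau_k)]$. So $J(C)\ge\sum_y\E\Phi(a^y)$, which proves \eqref{eq:plant}.

\medskip\noindent\textbf{A pointwise dual inequality:}
Fix $y$. Choose a supporting affine function such that
\begin{equation}\label{eq:supp}
\Phi(a)\le\Lambda+\sum_x\ell_xa_x\quad(a\ge0),\qquad
\widehat\Phi\big(p(\cdot,y)\big)=\Lambda+\sum_x\ell_xp(x,y).
\end{equation}
Taking $a=0$ shows $\Lambda\ge0$. For an integer $s$ and a probability vector $r$, the choice $a=e^sr$ gives
\[
\theta s-\sum_k\alpha_kr_k\log(e^sr_k+\tau_k)-\sum_x\ell_xr_x\le\Lambda e^{-s}.
\]
Let $r^s$ maximize the left side. The derivative at $r^s$ towards the vertex $x$ is nonpositive. Since $0\le e^sr_k/(e^sr_k+\tau_k)\le1$, it follows that
\begin{equation}\label{eq:kkt}
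\theta s-\ell_x\le\sum_{k\ni x}\alpha_k\log(e^sr^s_k+\tau_k)+1+\Lambda e^{-s}.
\end{equation}

Let $0<\epsilon\le\frac12$ be a constant, chosen below in terms of the coefficients. For real $t$ define
\[
l_k(t)=\sup_{s\in\mathbb Z}\big[\log(r^s_k+\tau_k)-\epsilon|t-s|\big],\qquad
u_k(t)=t+l_k(t)-\log\tau_k.
\]
Each $l_k$ is $\epsilon$-Lipschitz. The sum of $e^{l_k(t)}$ over the indices of one type is at most $2\sum_se^{-\epsilon|t-s|}=O(1)$.

Put $M=(m+1)!$ and $\tau_0=(\Lambda+p(y))/M$. For $t\ge\log\tau_0$, inequality \eqref{eq:kkt} with $s=\lceil t\rceil$ gives
\[
\theta t-\ell_x\le\sum_{k\ni x}\alpha_k\big[\log\tau_k+u_k(t)_+\big]+O(1).
\]
The $u_k$ are $2$-Lipschitz, so this holds for all $t$ after adding $2(\log\tau_0-t)_+$ on the right. To absorb that term, introduce a type $0$ with a single index $k=0$ containing every $x$. Set $\alpha_0=2$, $l_0=0$ and $u_0(t)=t-\log\tau_0$. With this index included,
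\begin{equation}\label{eq:cert}
(\theta+2)t-\ell_x\le\sum_{k\ni x}\alpha_k\big[\log\tau_k+u_k(t)_+\big]+O(1)
\qquad(t\in\mathbb R).
\end{equation}

\medskip\noindent\textbf{Removing the term linear in $t$:}
Each $u_k$ increases with slope at least $\frac12$, so it has a unique zero $t_k$. For each $x$, order the $m+1$ indices $k\ni x$ by increasing $t_k$, breaking ties by type. The resulting order of the types divides the values of $x$ into at most $M$ \emph{classes}.

Following this order, choose each $\beta_k\in[0,\alpha_k]$ as large as possible until $\sum_{k\ni x}\beta_k=\theta+2$. This is possible because $\theta+2<3=\sum_{k\ni x}\alpha_k$. Within a class, $\beta_k$ depends only on the type of $k$. Let $\delta$ be the least positive value of $\beta_k$ or $\alpha_k-\beta_k$ over all orders of the types. It depends only on the coefficients, and we take $\epsilon=\delta/96$.

The interval $\mathcal I_x=[\max_{\beta_k>0}t_k,\ \min_{\beta_k<\alpha_k}t_k]$, where $k\ni x$, is nonempty by construction. On it we have $\alpha_k(u_k)_+=\beta_ku_k$. Hence for $t\in\mathcal I_x$, \eqref{eq:cert} becomes
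\[
-\ell_x\le\sum_{k\ni x}\big[(\alpha_k-\beta_k)\log\tau_k+\beta_kl_k(t)\big]+O(1).
\]
The sum on the right is $3\epsilon$-Lipschitz in $t$. Moreover, for all real $t$,
\[
\operatorname{dist}(t,\mathcal I_x)\le\frac2\delta\sum_{k\ni x}\big[(\alpha_k-\beta_k)u_k(t)_++\beta_ku_k(t)_-\big].
\]
Since $6\epsilon/\delta=1/16$, we conclude that for all real $t$,
\begin{equation}\label{eq:cert2}
-\ell_x\le\sum_{k\ni x}\Big\{(\alpha_k-\beta_k)\big[\log\tau_k+u_k(t)_+\big]
+\beta_k\big[l_k(t)+\tfrac1{16}u_k(t)_-\big]\Big\}+O(1).
\end{equation}

\medskip\noindent\textbf{Choosing $t$ by a measurement:}
The following lemma is proved in Appendix~\ref{app:meas}.

\begin{lemma}\label{lem:meas}
Let $B\ge0$ be nonzero. For each of $m+1$ types, let $B=\sum_kB_k$ be a finite decomposition into positive semidefinite matrices. Let $\tau_k>0$, let $l_k:\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz, and put $u_k(t)=t+l_k(t)-\log\tau_k$. Suppose $\sum_ke^{l_k(t)}\le L$ for every type and every $t$. Then there is one projective measurement $(P_t)_{t\in\mathbb Z}$ such that, with $k$ running over any one type,
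\begin{align}
\sum_{k,t}\tr(B_kP_t)\big[\log\tau_k+u_k(t)_+\big]&\le\sum_kV_{\tau_k}(B_k)+c\tr B,\label{eq:m1}\\
\sum_{k,t}\tr(B_kP_t)\big[l_k(t)+\tfrac1{16}u_k(t)_-\big]&\le\sum_kV_{\tau_k}(B_k)-D(B\|\sigma)+c\tr B.\label{eq:m2}
\end{align}
The constant $c$ depends only on $m$ and $L$.
\end{lemma}

Fix a nonempty class. Let $B$ be the sum of $A_{xy}$ over $x$ in the class, and let $B_k$ be the part of this sum with $x\in k$. Multiply \eqref{eq:cert2} by $\tr(A_{xy}P_t)$ and sum over $t$ and over the class. Lemma~\ref{lem:meas} gives
\[
-\sum_{x\text{ in the class}}\ell_xp(x,y)\le\sum_k\alpha_kV_{\tau_k}(B_k)-(\theta+2)D(B\|\sigma)+O(\tr B).
\]
By \eqref{eq:V} and $b\log_+(\tau/b)\le\tau/e$, the term $k=0$ is at most $2D(B\|\sigma)+\tau_0$. Therefore
\[
\theta D(B\|\sigma)-\sum_{k\ne0}\alpha_kV_{\tau_k}(B_k)\le\sum_{x\text{ in the class}}\ell_xp(x,y)+\tau_0+O(\tr B).
\]

Sum this over the classes and over $y$. By \eqref{eq:plant}, \eqref{eq:supp} and $M\tau_0=\Lambda+p(y)$, the right sides add up to at most $J_c+O(1)$. If $\Pi$ denotes the class, which is a function of $(X,Y)$, then the terms $D(B\|\sigma)$ add up to
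\[
-H(Y\Pi|\bF)\ge-H(Y|\bF)-\log M.
\]
For fixed $k\ne0$, the matrices $B_k$ add up to $A_k=\sum_y\sum_{x\in k}A_{xy}$, whose trace is $\tau_k$. By Lemma~\ref{lem:key}, the terms $V_{\tau_k}(B_k)$ add up to at most $D(A_k\|\sigma)$. Now \eqref{eq:cond} gives $J(\bF)\le J_c+O(1)$.\qed

\subsection{Proof of part (c) of Theorem~\ref{thm:tri}}
The bound $\Delta_\alpha(n)\le\|\alpha\|_1\log n$ is trivial. For the lower bound, take all variables with positive coefficients equal, keep two with active coefficients, and make the rest constant. After rescaling we must treat
\[
J(\bF)=H(X|\bF)-\theta_1H(Y_1|\bF)-\theta_2H(Y_2|\bF),\qquad0<\theta_1\le\theta_2<1.
\]
Choose $s\in(1,2)$ with $s\theta_2<1$, and an integer $N$ with $2N^{2/s-2}\le s-1$.

\medskip\noindent\textbf{A game with nearly independent questions:}
The Mermin--Peres square \cite{Mermin,Peres} is a $3\times3$ array of $\pm1$-valued observables on two qubits. The observables on each of its six lines (rows and columns) commute. Their product is $\id$ on five lines and $-\id$ on the sixth. No assignment of signs to the nine cells has these products.

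Choose $i,j\in\{1,\dots,N\}$ independently and uniformly. If $i\ne j$, choose a line and a cell independently and uniformly. If $i=j$, choose a uniform line and a uniform cell on it. The questions are $Q_1=(i,\text{line})$ and $Q_2=(j,\text{cell})$. The answer $W_1$ assigns signs to the cells of the line, and $W_2$ is one sign. The players win if $W_1$ has the prescribed product and, when $i=j$, agrees with $W_2$ on the cell.

No classical strategy always wins. By Raz's parallel repetition theorem \cite{Raz}, there is therefore $c>0$ such that every classical strategy, with shared randomness, wins all of $r$ independent instances with probability at most $e^{-cr}$.

Let $X=(Q_1^r,Q_2^r)$ be the questions of $r$ instances. We claim that for every $C$,
\begin{equation}\label{eq:hc}
I(Q_1^r;C)+I(Q_2^r;C)\le sI(X;C).
\end{equation}
The marginals of $Q_1$ and $Q_2$ are uniform. The density of their joint law with respect to the product law equals $1$ for $i\ne j$, and differs from $1$ by at most $2$ for $i=j$. For real functions $f(Q_1),g(Q_2)$ put $f_0=f-\E f$ and $g_0=g-\E g$. Then
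\[
|\E f_0g_0|\le\frac2{N^2}\sum_i\E|f_0(i,\cdot)|\;\E|g_0(i,\cdot)|
\le2N^{2/s-2}\|f_0\|_s\|g_0\|_s.
\]
Here we used Cauchy--Schwarz, the inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_s}$, and Jensen's inequality. For $1<s\le2$ one has $(\E f)^2+(s-1)\|f_0\|_s^2\le\|f\|_s^2$ \cite{RX}. By the choice of $N$ and Cauchy--Schwarz, $\E fg\le\|f\|_s\|g\|_s$.

The passage to \eqref{eq:hc} is the usual entropic form of hypercontractivity (compare \cite{AG}). Let $\pi$ be the law of $(Q_1,Q_2)$ and $\rho$ any other law. Take $f=(\rho_1/\pi_1)^{1/s}$ and $g=(\rho_2/\pi_2)^{1/s}$ in $\E_\rho\log(fg)\le D(\rho\|\pi)+\log\E_\pi fg$. This gives
\[
D(\rho_1\|\pi_1)+D(\rho_2\|\pi_2)\le sD(\rho\|\pi).
\]
The inequality extends to $r$ instances by the chain rule, since by convexity conditioning on the pasts of both questions only increases the terms on the left. Applying it to the law of $X$ given each value of $C$ proves \eqref{eq:hc}.

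\medskip\noindent\textbf{The quantum register:}
Start with $N$ pairs of qubits in the maximally mixed state. Measure the observables of the line on pair $i$ and the observable of the cell on pair $j$. All these observables commute, and their outcomes $W_1,W_2$ always win. Do this independently $r$ times. Let $\bF$ consist of the qubits after the measurements, and put $Y_l=(Q_l^r,W_l^r)$ for $l=1,2$.

Given $X$, the register is still maximally mixed. Given $Q_l^r$, repeating the measurement on $\bF$ recovers $W_l^r$. Hence $H(X|\bF)=H(X)$ and $H(Y_l|\bF)=H(Q_l^r)$. For any classical $C$, \eqref{eq:hc} yields
\begin{align*}
J(\bF)-J(C)&=I(X;C)-\sum_l\theta_lI(Q_l^r;C)+\sum_l\theta_lH(W_l^r|Q_l^rC)\\
&\ge\min(1-s\theta_2,\theta_1)\Big[I(X;C)+\sum_lH(W_l^r|Q_l^rC)\Big].
\end{align*}

Let $P$ be the joint law of $C,X,W_1^r,W_2^r$, and put $P'=P_CP_XP_{W_1^r|Q_1^rC}P_{W_2^r|Q_2^rC}$. The bracket equals $D(P\|P')+H(W_1^rW_2^r|XC)$. The law $P'$ describes a classical strategy with shared randomness $C$, so it wins with probability at most $e^{-cr}$. Under $P$ the players always win. Thus $D(P\|P')\ge cr$. All three alphabets have size at most $(54N^2)^r$, so the gap is $\Omega(\log n)$.\qed

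\section{Conclusion}
The worst-case advantage of quantum conditioning in a linear expression is zero, bounded or logarithmic in the alphabet size, and the number of active coefficients decides which. In the bounded case, a classical optimization approximates the quantum one within a constant that depends only on the coefficients. For two variables we found the best such constant.

We have not found the best constant when there are several positive coefficients, nor the leading coefficient of the logarithmic growth. Our lower bounds also use the freedom to choose the joint distribution. They do not apply when the variables are tied together, as in the Gray--Wyner expression, where $X=(Y_1,Y_2)$.

\appendix
\section{Proof of Lemmas~\ref{lem:profile} and~\ref{lem:key}}\label{app:profile}
We use Frenkel's formula \cite[Theorem 6]{Frenkel}. After a change of variables as in \cite{HT}, and a rescaling to arbitrary traces, it states that for $B\ge0$ and $S>0$,
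\begin{equation}\label{eq:frenkel}
D(B\|S)=\tr(B-S)+\int_1^\infty\tr(B-\gamma S)_+\frac{d\gamma}\gamma+\int_0^1\tr(\gamma S-B)_+\frac{d\gamma}\gamma.
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{lem:profile}:}
Since $b$ is nonincreasing,
\[
\tr(B-\gamma\sigma)_+=\max_s\,[L_B(s)-\gamma s]=\int(b-\gamma)_+.
\]
Subtracting $\tr B-\gamma$ gives $\tr(\gamma\sigma-B)_+=\int(\gamma-b)_+$. Comparing \eqref{eq:frenkel} with its scalar case, we get $D(B\|\sigma)=\int b\log b$. Direct integration gives $V_\tau(B)=\int[b\log\max(b,\tau)-(b-\tau)_+]$, which is \eqref{eq:V}.

Finally, $L_B(s)\le\sum_jL_{B_j}(s)=\int_0^sf$, with equality at $s=1$. So $\int(b-\gamma)_\pm\le\int(f-\gamma)_\pm$ for every $\gamma\ge0$. The scalar case of \eqref{eq:frenkel} gives $\int b\log b\le\int f\log f$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:key}:}
The argument differentiates Frenkel's formula, and is in this respect related to the operator layer cake theorem \cite{CL,CGLL}. For $S>0$ define
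\[
E(S)=\sum_j\int_1^\infty\tr(B_j-\gamma S)_+\frac{d\gamma}\gamma,\qquad
\Psi(S)=\sum_j\int_0^1\big[\tr B_j-\tr(B_j-\gamma S)_+\big]\frac{d\gamma}\gamma.
\]
Each bracket is concave in $S$ and lies between $0$ and $\gamma\tr S$. So $\Psi$ is finite and concave. By \eqref{eq:frenkel},
\[
\Psi(S)=E(S)+\tr A\log S+c_0,
\]
where $c_0$ does not depend on $S$.

Let $R=A+\eta\id$ with $\eta>0$. Since $R>B_j$ for every $j$, the function $E$ vanishes near $R$. Thus $\Psi$ is differentiable at $R$. Its gradient there is $AR^{-1}$, because $A$ and $R$ commute. Concavity gives
\[
\Psi(S)\le\Psi(R)+\tr AR^{-1}(S-R)\le\tr A\log R+c_0+\tr S-\tr A.
\]
Letting $\eta\to0$, we get $E(S)\le D(A\|S)+\tr S-\tr A$. The choice $S=\tau\sigma$ proves the lemma.\qed

\section{Random orthonormal bases}\label{app:bases}
We prove Lemma~\ref{lem:hit}. The underlying principle, that a random subspace samples even small sets accurately, is due to Klartag and Regev \cite{KR}. A second moment estimate is enough here.

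It suffices to consider a sequence of sets with $d\to\infty$ and $d\mu\to M\in[0,\infty]$. The case $M=0$ follows from the union bound, and $M=\infty$ is trivial. Let $0<M<\infty$, fix $\delta\in(0,1)$, and put $k=\lceil\delta d\rceil$. The quantities
\[
\mu_t=\Pr(v_{t+1}\in S\mid v_1,\dots,v_t)=\Pr(v_d\in S\mid v_1,\dots,v_t)
\]
form a martingale with mean $\mu$. The value $\mu_{d-k}$ is the measure of $S$ within the unit sphere of a random $k$-dimensional subspace.

Realize this subspace as the range of a $d\times k$ standard Gaussian matrix $G$. Let $z,z'$ be independent uniform unit vectors in $\mathbb R^k$, and let $\widetilde S$ be the cone over $S$. Given the range of $G$, the direction of $Gz$ is uniform in it. Jensen's inequality therefore gives
\[
\E\mu_{d-k}^2\le\E\big[\Pr(Gz\in\widetilde S\mid G)^2\big]=\Pr(Gz\in\widetilde S,\ Gz'\in\widetilde S).
\]
Given $z,z'$, the vectors $Gz,Gz'$ are standard Gaussians with correlation $\rho=\langle z,z'\rangle$. By Gaussian hypercontractivity \cite{Nelson}, both lie in a set of measure $\mu$ with probability at most $\mu^{2/(1+|\rho|)}$. Also $\Pr(|\rho|>k^{-1/4})\le2e^{-\sqrt k/2}$. Hence
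\[
\E\mu_{d-k}^2\le\mu^{2-2k^{-1/4}}+2e^{-\sqrt k/2}=(1+o(1))\mu^2.
\]

By Doob's maximal inequality, with probability $1-o(1)$ we have $\mu_t\le(1+\delta)\mu$ for all $t\le d-k$. Each event $\{v_{t+1}\in S,\ \mu_t\le(1+\delta)\mu\}$ has conditional probability at most $(1+\delta)\mu$ given the past. So the first $d-k$ vectors all miss $S$ with probability at least $(1-(1+\delta)\mu)^d-o(1)$. The last $k$ vectors hit $S$ with probability at most $k\mu$. The limit superior of the hitting probability is thus at most $1-e^{-(1+\delta)M}+\delta M$. Let $\delta\to0$.\qed

\section{Proof of Lemma~\ref{lem:meas}}\label{app:meas}
Let $b_k$ be the profile of $B_k$, and let $j$ run over $1,2,4,8,\dots$. By the definition of the profile, there are operators $0\le T_{kj}\le\id$ with
\[
\tr\sigma T_{kj}=\big|\{b_k>\tau_ke^{-j}\}\big|,\qquad
\tr B_k(\id-T_{kj})=\int b_k\mathbf 1_{b_k\le\tau_ke^{-j}}.
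\]
Put $\omega_k=\sum_j\tau_ke^{-j}T_{kj}$. Comparison with a geometric series gives $\tr\sigma\omega_k\le2\tr B_k$. Let $\omega=(\tr B)\id+\sum_k\omega_k$, where this sum includes all types. Then $\tr\sigma\omega\le(2m+3)\tr B$. Let $P_t$ be the spectral projection of $\omega$ for the interval $[e^t,e^{t+1})$. From now on $k$ runs over one type.

\medskip\noindent\textbf{Proof of \eqref{eq:m1}:}
Apply \eqref{eq:scalar} with $\tau=\tau_k$, $a=\tr B_kP_t$, $s=\tr\sigma P_t$ and $z=\tau_ke^{u_k(t)_+}$. We have $(z-\tau_k)_+\le e^{t+l_k(t)}$ and
\[
\sum_t\big(\tr P_t(B_k-\gamma\sigma)\big)_+\le\tr(B_k-\gamma\sigma)_+.
\]
So the left side of \eqref{eq:m1} is at most
\[
\sum_kV_{\tau_k}(B_k)+L\sum_te^t\tr\sigma P_t\le\sum_kV_{\tau_k}(B_k)+L(2m+3)\tr B.
\]

\medskip\noindent\textbf{Proof of \eqref{eq:m2}:}
Put $E_k=\sum_tP_t\big(e^{l_k(t)}\id+e^{-t}\omega_k\big)P_t$. Then $E_k>0$ and $\sum_kE_k\le(L+e)\id$. Data processing for the measurement in an eigenbasis of $E_k$ gives $\tr B_k\log E_k\le D(B_k\|B)+\tr BE_k$. Summing over $k$,
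\begin{equation}\label{eq:guess}
\sum_k\tr B_k\log E_k\le\sum_kD(B_k\|\sigma)-D(B\|\sigma)+(L+e)\tr B.
\end{equation}
On the other hand, $\tr B_k\log E_k=\sum_tl_k(t)\tr B_kP_t+g_k$, where
\[
g_k=\sum_t\tr B_k\log\big(\id+e^{-t-l_k(t)}P_t\omega_kP_t\big).
\]
Every term of $g_k$ is nonnegative.

Fix $k$ and write $d_t=u_k(t)_-$. When $d_t\ge2$, choose a power of two $j=j(t)$ in $(d_t/4,d_t/2]$. Then
\[
e^{-t-l_k(t)}\omega_k=e^{d_t}\omega_k/\tau_k\ge e^{d_t/2}T_{kj}.
\]
Let $Q_t\le P_t$ project onto the eigenvectors of $P_tT_{kj}P_t$, within the range of $P_t$, whose eigenvalues are at most $e^{-d_t/4}$. By operator monotonicity of the logarithm, the $t$th term of $g_k$ is at least $\frac{d_t}4\tr B_k(P_t-Q_t)$. Since $\|Q_tT_{kj}\|^2\le\|Q_tT_{kj}Q_t\|\le e^{-d_t/4}$, we also have
\[
\tr B_kQ_t=\|Q_tB_k^{1/2}\|_2^2\le2e^{-d_t/4}\tr B_k+2\|P_t(\id-T_{kj})B_k^{1/2}\|_2^2,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

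We sum the two error terms with weights $d_t/4$. The first gives at most an absolute constant times $\tr B_k$, because $u_k$ has slope at least $\frac12$. For the second, group the values of $t$ by $j(t)$ and use $(\id-T_{kj})^2\le\id-T_{kj}$. The result is at most
\[
\sum_j2j\tr B_k(\id-T_{kj})\le4S_k,\qquad\text{where }S_k=\int b_k\log_+\frac{\tau_k}{b_k}.
\]
The values of $t$ with $d_t<2$ contribute at most $2\tr B_k$ to $\sum_td_t\tr B_kP_t$. Therefore
\[
g_k\ge\frac{g_k}4\ge\frac1{16}\sum_td_t\tr B_kP_t-S_k-O(\tr B_k).
\]
Insert this into \eqref{eq:guess}. By \eqref{eq:V}, $D(B_k\|\sigma)+S_k\le V_{\tau_k}(B_k)+\tr B_k$, and \eqref{eq:m2} follows.\qed

\end{document}
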